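# When Does a Single Peak Make Trust Cheap? Convex Collars and the Price of Selection Licenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate that picks one candidate from a pool of $N$ earns a *selection license* when an audit shows that it overlooks a better candidate with probability below $\rho$. Ma and Zhao proved that this costs $\Omega(N/\rho)$ experiments on unrestricted objectives. They left open whether structure lets a surrogate lower the cost of a regret guarantee. We show that one qualitative assumption lowers it exponentially. If the objective is single-peaked and the candidates are log-concave, the worst-case price of the license is
$$\Theta\big(\rho^{-1}\log^2N\,\log(1/\delta)\big)$$
at confidence $1-\delta$. The upper bound does not depend on the dimension and needs no smoothness or parametric form. The audit is sound for every surrogate, and it passes those that fail to pick the strict winner with probability $O(\rho/\log^2N)$. Without an external surrogate, the same class requires $\Omega(N)$ experiments for every pool.

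The main tool is a sharp inequality in convex geometry. Every convex set of log-concave mass $p$ has a collar of mass $O(p)$ that exposes an $\Omega(1/\log^2(e/p))$ share of its disagreement, up to mass $p$, with any other convex set. For concave objectives, the cost remains polylogarithmic in $N$ under noise.

## 1. Introduction

Screening campaigns make two kinds of mistake. They promote a poor candidate, which one experiment reveals, or they discard an excellent one, which nobody measures. A regret guarantee must rule out the second kind, and this is why it is expensive.

Ma and Zhao [1] quantified the expense. A region of mass $\rho/N$ that the surrogate wrongly demotes spoils about a $\rho$ fraction of all pools. Since the region could lie anywhere, every audit needs $\Omega(N/\rho)$ oracle calls [1, Theorem 14]. Licensing a screen of a million candidates therefore costs more than measuring all of them. Their cheap licenses certify the value of the selected candidate only. They name a regret-type improvement in structured classes as their principal open problem [1, Section S10].

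We study a structural assumption that is ordinal, like the license: the objective has one peak. This class has infinite VC dimension, and its members can disagree with a surrogate arbitrarily far from the surrogate's favorite region. Three questions arise. Does a single peak remove the audit floor? What price replaces it? Would the assumption give the same saving without a surrogate?

We answer all three. (i) The floor falls from $N$ to $\log^2N$. (ii) The squared logarithm is necessary, as is the dependence on $\rho$ and $\delta$. (iii) The surrogate is indispensable, because no model trained on the campaign's own experiments saves more than a constant factor in the worst case. Table 1 summarizes the comparison. Section 2 states the results, and the Supporting Information proves them.

**Table 1.** Worst-case oracle cost of guaranteed selection, at constant $\delta$.

| Objective | Candidates | Surrogate | Cost |
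|---|---|---|---|
| unrestricted | log-concave | audited | $\Omega(N/\rho)$, once [1] |
| single-peaked | unrestricted | audited | $\Omega(N/\rho)$, once (Remark S6) |
| single-peaked | Gaussian | none | $\Theta(N)$ per pool (Theorem 4) |
| single-peaked | log-concave | audited | $\Theta(\rho^{-1}\log^2N)$, once (Theorems 2, 3) |

## 2. Theoretical Framework

### 2.1 Setting and Definitions

Candidates are drawn from a known probability measure $\mu$ with a log-concave density on $\mathbb R^d$, $d\ge2$. Examples are Gaussians and uniform distributions on convex bodies. The objective $f$ maps the support of $\mu$ to $[0,B]$. It is *single-peaked* (quasi-concave) if every set $\{f>v\}$ is convex, and *tie-free* if the law of $f(X)$, $X\sim\mu$, has no atoms.

A surrogate is any Borel function $\hat f$. The *champion* $\hat x$ of an i.i.d. pool $X_1,\dots,X_N$, $N\ge2$, maximizes $\hat f$, with ties broken by the first coordinate. Write
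$$F_\varepsilon=\mathrm P\big(\max_i f(X_i)>f(\hat x)+\varepsilon\big),\qquad \bar F=\mathrm P\big(f(X_i)\ge f(\hat x)\text{ for some }X_i\ne\hat x\big).$$
Then $F_\varepsilon\le F_0\le\bar F$, and $F_0=\bar F$ when $f$ is tie-free.

As in [1], draws, surrogate calls and computation are free, and each evaluation of $f$ costs one unit. Evaluations are exact except in Section 2.5. An audit is *sound at tolerance $\varepsilon$* if it passes with probability at most $\delta$ on every single-peaked $f$ with $F_\varepsilon\ge\rho$. We put $L_N=\ln(eN)$. The letters $c,c_0,c_1$ and all implied constants are universal. Sets differing by a null set are identified.

### 2.2 Convex Errors Are Visible Nearby

Let $A$ be the region that a model calls good, and let $C$ be the region that is good. Their symmetric difference $A\triangle C$ may lie mostly far from $A$. We show that a definite share of it lies in one small region, which can be chosen before $C$ is known.

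**Theorem 1 (the collar inequality; Section S2).** *Let $A$ be convex with $\mu(A)=p>0$. There is a convex set $A^+\supseteq A$ with $\mu(A^+)\le ep$ such that, for every convex $C$,*
$$\mu\big((A\triangle C)\cap A^+\big)\ \ge\ \frac{c_0}{\ln^2(e/p)}\,\min\{\mu(A\triangle C),\,p\}.\tag{1}$$
*The order $\ln^2(e/p)$ cannot be improved, even if $A^+$ may be nonconvex.*

We call $A^+$ a *collar*. The square arises as follows, with $L=\ln(e/p)$. Suppose that convex sets can protrude from $A$ in many essentially different ways. Log-concavity lets us combine the protrusions, and each batch of order $L$ of them multiplies the mass by a constant. The total mass is one, so only $O(L)$ batches can exist.

Theorem 1 already gives a recall certificate. Labeling $O(\rho^{-1}L^2\ln(1/\delta))$ draws from the collar distinguishes $\mu(A\triangle C)\ge\rho p$ from $\mu(A\triangle C)\le c\rho p/L^2$.

### 2.3 The Price of a Selection License

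**Theorem 2 (the collar audit; Section S3).** *For all $\mu$, $\hat f$, $N$ and $\rho,\delta\in(0,\frac12]$, there is a nonadaptive audit with expected cost $O(\rho^{-1}L_N^2\ln(1/\delta))$ that uses only comparisons of oracle values. For every single-peaked $f$:*

*(a) if $F_0\ge\rho$, it passes with probability at most $\delta$;*

*(b) if $\bar F\le c\rho/L_N^2$, it passes with probability at least $1-\delta$.*

Part (a) gives soundness at every tolerance. Part (b) requires only that the surrogate select well. The surrogate need not be accurate or single-peaked.

Ties must count against the surrogate in (b). The hard family of [1, Theorem 14] consists of a constant function and indicators of intervals, all of which are single-peaked. So no cheap sound audit can pass a flat objective. The saving comes from a surrogate that has located a real peak.

**Theorem 3 (the squared logarithm is necessary; Section S4).** *Let $N\ge64$, $\rho\le1/600$, $\delta\le1/16$ and $0\le\varepsilon<B$. There are a uniform measure on a convex body and a tie-free single-peaked $f_0$ with the following property. Any audit of $\hat f=f_0$ that is sound at tolerance $\varepsilon$, and passes $f=f_0$ with probability at least $\frac12$, has expected cost $\Omega(\rho^{-1}L_N^2\ln(1/\delta))$ on $f_0$. The audit may be adaptive and may query any point.*

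### 2.4 The Economics of Surrogate Use

**Theorem 4 (structure alone does not help; Section S4).** *Let $N$ exceed a universal constant, $T\ge1$ and $0\le\varepsilon<B$. There is a Gaussian $\mu$ in dimension $O(\ln^5(NT))$ for which the following holds. An algorithm receives $T$ independent pools, queries $f$ anywhere, and returns one member of each pool. Suppose that for every tie-free single-peaked $f$, its regret exceeds $\varepsilon$ on at most $T/2$ pools in expectation. Then its expected cost on some such $f$ is $\Omega(NT)$.*

The algorithm may train any model on its own queries. The theorem concerns choosing among supplied candidates, the fixed-menu goal of [1].

**Corollary 5 (exponential strict improvement for regret).** *Run the collar audit. If it passes, return the champion of each pool, and otherwise evaluate every pool in full. For every surrogate and every single-peaked $f$, each answer has positive regret with probability at most $\max\{\rho,\delta\}$. If $\bar F\le c\rho/L_N^2$, then with probability at least $1-\delta$ the audit is the only cost.*

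*Proof.* If $F_0\ge\rho$, an error requires a false pass. Otherwise it has probability at most $F_0<\rho$. The last claim is Theorem 2(b). ∎

At constant $\rho$ and $\delta$, a good but untrusted surrogate thus replaces $\Omega(NT)$ experiments by $O(\log^2N)$. The gain is already exponential at $T=1$, so it needs no amortization.

### 2.5 Noisy Oracles and the Role of Accuracy

For concave objectives, a suitable average error controls regret, and flat objectives need no exception.

**Theorem 6 (an accuracy metric that controls selection; Section S5).** *Let $\hat f$ be concave with values in $[0,B]$, and let $0<\varepsilon\le B$. There is a probability measure $\mu^*$, depending only on $\mu,\hat f,N,\varepsilon,B$, such that every concave $f$ with values in $[0,B]$ satisfies*
$$F_\varepsilon\ \le\ O\big(\min\{L_N^2,\ BL_N/\varepsilon\}\big)\cdot\mathbb E_{\mu^*}\min\{1,\ L_N|f-\hat f|/\varepsilon\}.\tag{2}$$
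*Under $\sigma$-sub-Gaussian noise, this yields an audit that is sound over concave $f$ and costs $\mathrm{poly}(L_N,1/\rho,\sigma/\varepsilon,\ln(1/\delta))$. It passes with probability at least $1-\delta$ whenever $\mathbb E_{\mu^*}|f-\hat f|\le c\varepsilon\rho/L_N^3$.*

## 3. Conclusions

For log-concave candidates, the linear audit floor is the cost of excluding a peak that the model has not found. When there is only one peak and the model has found it, the price of trust is of order $\log^2N$. The same assumption leaves selection without a model as hard as exhaustive measurement. Structural knowledge can therefore be valuable for verification even when it gives no help in making the decision.

---

# Supporting Information

## S1. Preliminaries (Known Results)

**Proposition S1 (Prékopa [2]).** *If $G(x,y)$ is jointly log-concave, then $y\mapsto\int G(x,y)\,dx$ is log-concave.*

**Proposition S2 (Blaschke selection; see [3, Section 1.8]).** *For a finite measure $\mu$ with a density, the convex sets form a compact metric space under $\mu(\cdot\triangle\cdot)$. Bounded polytopes are dense in it.*

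This form follows by applying Blaschke's theorem in growing balls and diagonalizing. After a small perturbation, the facet normals of an approximating polytope are pairwise nonparallel and avoid any given finite set of directions.

In Sections S3 and S5 we choose convex sets depending on a real parameter. The admissible choices form closed relations with compact sections, so they can be made measurably [4].

## S2. The Collar Inequality

### S2.1 Facet Coordinates

Until the limiting step of Section S2.4, assume that the density is positive and continuous. Assume also that $A=\{x:\ell_u(x)\le0\ \forall u\in\mathcal U\}$ is a bounded polytope with one constraint per facet. The $\ell_u$ are affine, with pairwise nonparallel unit gradients.

Put $L=\ln(e/p)$, and rescale $\mu$ so that $\mu(A)=1$. Its total mass is then at most $e^L$. For $a\in\mathbb R^{\mathcal U}$, let
$$A(a)=\{x:\ell_u(x)\le a_u\ \forall u\}.$$

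Call $C$ *generic* if it is $\mathbb R^d$ or a polytope with no facet parallel to one of $A$. For such $C$, let $V_C(a)=\mu(C\cap A(a))$. Let $P_u^C(a)$ be the $(d-1)$-dimensional integral of the density over $C\cap A(a)\cap\{\ell_u=a_u\}$. We omit $C$ when $C=\mathbb R^d$. Set
$$w_u=P_u(0)>0,\qquad \|a\|=\sum_uw_u|a_u|,$$
and write $\vee$ for the coordinatewise maximum. We use four facts.

- **(F1)** $V_C$ is continuously differentiable, with $\partial_uV_C=P_u^C$. This follows from Fubini's theorem and dominated convergence, since the other bounding hyperplanes meet $\{\ell_u=a_u\}$ in null sets.
- **(F2)** $V_C$ and each $P_u^C$ are log-concave in $a$, by Proposition S1.
- **(F3)** $P_u^C(a)\le P_u(a')$ whenever $a\le a'$ and $a_u=a'_u$.
- **(F4)** $\ln V(a)\le\sum_uw_ua_u$. This is the tangent inequality at $0$.

A *petal* is a vector $a\ge0$ such that
$$\|a\|\le32,\qquad P_u(a)\ge w_u/250\quad\text{whenever }a_u>0.$$
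Thus a petal pushes facets outward at bounded cost, and each facet it moves keeps a fixed share of its weight.

### S2.2 Every Protrusion Yields a Petal

**Lemma S3 (petal extraction).** *Let $C$ be generic, with $h=\mu(C\setminus A)\in(0,1]$ and $\zeta=\mu(A\setminus C)\le h/20$. There is a petal $a$ with $h/3\le\|a\|\le32h$ and*
$$\mu\big((C\cap A(ta))\setminus A\big)\ge th/3\qquad(0\le t\le1).$$

*Proof. Step 1 (retreat until every facet has weight inside $C$).* Let $y\ge0$ maximize $\ln V_C(-y)+\|y\|/2$. By (F4) this objective is at most $-\|y\|/2$, so a maximizer exists. At $0$ the objective equals $\ln(1-\zeta)\ge-2\zeta$. Hence $\|y\|\le4\zeta$, and $V_0:=V_C(-y)$ satisfies
$$V_0\ge1-4\zeta\ge\tfrac45,\qquad \mu(C)-V_0\le h+3\zeta\le1.15h.$$
Optimality in the coordinate $y_u$ gives $P^C_u(-y)\ge w_uV_0/2$ for every $u$.

*Step 2 (advance at a price).* For $\lambda\in(0,\frac12]$, let $x=x^\lambda\ge0$ maximize $\ln V_C(x-y)-\lambda\|x\|$, and call the maximum $G(\lambda)$. If $x_u>0$, optimality gives
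$$P_u^C(x-y)=\lambda w_uV_C(x-y)\ge\lambda w_uV_0.\tag{S1}$$
For such $u$, Step 1 and (F2) give $P_u^C(sx-y)\ge w_uV_0\lambda^s/2$ for $s\in[0,1]$. Integrating (F1) along this segment,
$$1.15h\ \ge\ V_C(x-y)-V_0\ \ge\ \frac{\|x\|V_0}{2}\cdot\frac{1-\lambda}{\ln(1/\lambda)}.$$
Therefore $\|x^\lambda\|\le6h\ln(1/\lambda)$.

*Step 3 (a constant price captures half the protrusion).* We have $G(\lambda/2)-G(\lambda)\le(\lambda/2)\|x^{\lambda/2}\|$, and $G(\lambda)\to\ln\mu(C)$ as $\lambda\to0$. Summing over successive halvings gives
$$\ln\mu(C)-G(\lambda)\le6h\lambda\ln(4/\lambda).$$
Take $\lambda=1/200$, so that the right side is at most $h/4$. Since $\mu(C)\le2$, it follows that $V_C(x-y)\ge\mu(C)-h/2=V_C(0)+h/2$.

Put $a=(x-y)\vee0$. Then $\|a\|\le6h\ln200\le32h$, and $a$ is a petal by (S1) and (F3). Also $e^{\|a\|}\ge V(a)\ge1+h/2$, so $\|a\|\ge h/3$. Finally $0.95\le V_C(0)\le1$, so (F2) gives
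$$V_C(ta)-V_C(0)\ge0.95\,\big((1+h/2)^t-1\big)\ge th/3.\qquad∎$$

### S2.3 There Are Few Essentially Different Petals

**Lemma S4 (petal packing).** *Let $\kappa=1/500$. If petals $a^1,\dots,a^m$ have total norm $W=\sum_i\|a^i\|$ and $\|a^1\vee\dots\vee a^m\|\ge\kappa W$, then $W\le c_1L^2$.*

*Proof.* Set
$$\theta=\frac1{250e},\qquad\eta=\frac{\kappa\ln(1+\theta)}{64},\qquad\tau=\frac\eta L,\qquad R=\frac{16}{\kappa\tau}.$$
Since $R=O(L)$, we may assume $W\ge R$.

*Step 1 (blocks with disjoint facet sets).* Split the petals into consecutive blocks of total norm in $[R,2R]$, allowing a lighter last block. There are at most $2W/R$ blocks. Let $b^j$ be the coordinatewise maximum of block $j$, so $\|b^j\|\le2R$.

Assign each facet $u$ to one block that maximizes $b^j_u$, and let $\mathcal U_j$ be the facets assigned to block $j$. The quantities $\sum_{u\in\mathcal U_j}w_ub^j_u$ are each at most $2R$, and they sum to at least $\kappa W$. Call block $j$ *heavy* if
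$$\sum_{u\in\mathcal U_j}w_ub^j_u\ge\kappa R/4.\tag{S2}$$
The other blocks contribute at most $\kappa W/2$. So the number $k$ of heavy blocks is at least $\kappa W/(4R)$. It suffices to prove $k\le8L/\eta$, and we suppose the contrary.

*Step 2 (an extremal enlargement).* Let $z\ge0$ maximize $\ln V(z)-\eta\|z\|$. Comparison with $0$ gives
$$1\le V(z)\le e^L,\qquad\|z\|\le L/\eta=1/\tau.$$
We will use one heavy block to improve on $z$.

*Step 3 (some block keeps its facet weights).* For each heavy $j$, let $y^j$ maximize $\ln V(z-y)+\|y\|/2$ over $y\ge0$ supported on $\mathcal U_j$. A maximizer exists by (F4). We claim that $\|y^j\|\le2$ for some $j$.

Suppose not, and put $\tilde y^j=2y^j/\|y^j\|$. By concavity, the objective at $\tilde y^j$ is at least its value at $0$. Hence $V(z-\tilde y^j)\ge V(z)/e$.

Draw a point from $\mu$ conditioned on $A(z)$, and let $Y$ count the sets $A(z-\tilde y^j)$ that contain it. Then $\mathbb EY\ge k/e$. The $\tilde y^j$ have disjoint supports, so Jensen's inequality and (F4) give
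$$2^{k/e}\le\mathbb E\,2^Y=\sum_J\frac{V(z-\sum_{j\in J}\tilde y^j)}{V(z)}\le e^{\|z\|}(1+e^{-2})^k,$$
where $J$ ranges over sets of heavy blocks. Since $(\ln2)/e-\ln(1+e^{-2})>1/8$, this forces $k\le8\|z\|\le8L/\eta$, a contradiction.

Fix a heavy $j$ with $\|y^j\|\le2$, and put $y=y^j$ and $z'=z-y$. Comparison with $0$ gives $V(z')\ge V(z)/e$. Optimality in each coordinate then gives
$$P_u(z')\ge w_uV(z')/2\ge w_uV(z)/250\qquad(u\in\mathcal U_j).$$

*Step 4 (transplant the petals of that block).* Relabel the petals of block $j$ as $a^1,\dots,a^n$, and let $q^i(s)=(1-s)z'+sa^i$. Suppose $u\in\mathcal U_j$, $a^i_u>0$ and $0\le s\le\tau$. By (F2) and $V(z)^s\le e$,
$$P_u(q^i(s))\ge w_uV(z)^{1-s}/250\ge\theta w_uV(z).\tag{S3}$$

Define $z^0=z$ and $z^i=z^{i-1}\vee q^i(\tau)$. Fix $i$, and consider $u\in\mathcal U_j$ with $z^i_u>z^{i-1}_u$. Then $a_u^i>z_u\ge0$, and $q^i_u(s)$ increases through the interval $(z_u^{i-1},z_u^i]$. As it does, the facet $A(q^i(s))\cap\{\ell_u=q^i_u(s)\}$ sweeps out a set $S_u\subseteq A(z^i)\setminus A(z^{i-1})$. By Fubini's theorem and (S3),
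$$\mu(S_u)\ge\theta V(z)\,w_u(z_u^i-z_u^{i-1}).$$

These sets overlap only in null sets. Indeed, let $x$ be swept by $u$ at time $s$ and by $u'\ne u$ at time $s'$. Then $q^i_{u'}(s')=\ell_{u'}(x)\le q^i_{u'}(s)$, so $s'\le s$, and by symmetry $s=s'$. The two times are nonconstant affine functions of $\ell_u(x)$ and $\ell_{u'}(x)$. Their equality therefore confines $x$ to a hyperplane.

Summing over $u$ and $i$,
$$V(z^n)-V(z)\ge\theta V(z)\sum_{u\in\mathcal U_j}w_u(z^n_u-z_u).\tag{S4}$$

*Step 5 (the gain exceeds the price).* By construction,
$$\tau b^j-\tau z-y\ \le\ z^n-z\ \le\ \tau b^j.$$
By (S2), the sum in (S4) is at least $\tau\kappa R/4-1-2=1$. So $V(z^n)\ge(1+\theta)V(z)$, while $\|z^n\|-\|z\|\le2\tau R=32/\kappa$. The objective of Step 2 has increased by at least $\ln(1+\theta)-32\eta/\kappa>0$. This contradicts the choice of $z$. ∎

### S2.4 Proof of Theorem 1

*Step 1 (a greedy collar).* Fix $\xi>0$ and put $t=1/(c_1L^2+32)$. Start from $b=0$. Whenever some petal $a$ satisfies
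$$\|a\|\ge\xi\quad\text{and}\quad V(t(b\vee a))-V(tb)\ge t\|a\|/200,$$
replace $b$ by $b\vee a$.

Let $W$ be the total norm of the petals used. Suppose $W$ reaches $1/t$. At the first such step $W\le2/t$, and $e^{t\|b\|}\ge V(tb)\ge1+1/200$. Hence $\|b\|\ge1/(201t)\ge\kappa W$. Lemma S4 then gives $W<1/t$, a contradiction.

Each step adds at least $\xi$ to $W$, so the process stops, with $t\|b\|<1$. Put $A^+=A(tb)$. By (F4), $\mu(A^+)\le e$.

*Step 2 (the collar meets every protrusion).* We show that every convex $C$ satisfies
$$\mu\big((A\triangle C)\cap A^+\big)\ge\frac t{21}\big(\min\{1,\mu(A\triangle C)\}-4\xi\big).\tag{S5}$$
Write $h=\mu(C\setminus A)$ and $\zeta=\mu(A\setminus C)$. First let $C$ be generic with $h\le1$.

If $\zeta>h/20$, the left side is at least $\zeta\ge(\zeta+h)/21$. If $\zeta\le h/20$ and $h<3\xi$, the right side is negative. In the remaining case, Lemma S3 supplies a petal $a$ with $\|a\|\ge\xi$. Because the process stopped,
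$$\mu(A(ta)\setminus A^+)\le V(t(b\vee a))-V(tb)<32th/200\le th/6.$$
Thus $\mu((C\cap A^+)\setminus A)\ge th/3-th/6\ge t(\zeta+h)/21$.

Both sides of (S5) are continuous in $C$, so it extends to all convex $C$ with $h<1$. If $h\ge1$, apply it to $C\cap A(r\mathbf 1)$, and increase $r$ until the mass outside $A$ tends to $1$.

*Step 3 (general $\mu$ and $A$).* Undo the normalization. Approximate $\mu$ in total variation by its Gaussian convolutions, which are positive, continuous and log-concave. Approximate $A$ by polytopes as in Section S2.1, and let $\xi\to0$. By Proposition S2, a subsequence of the collars converges to a convex set. The inclusion, the mass bound and (S5) pass to the limit. This proves (1), with a constant $c_0\le1$.

*Step 4 (sharpness).* Let $K_r=\{x\in[0,\infty)^d:\sum_i(x_i-1)_+\le r\}$. Grouping points by the coordinates that exceed $1$,
$$\operatorname{vol}K_r=\sum_k\binom dk\frac{r^k}{k!}\le\sum_k\frac{(dr)^k}{(k!)^2}\le e^{2\sqrt{dr}}.\tag{S6}$$
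Take $\mu$ uniform on $K_1$ and $A=[0,1]^d$. Then $p\le1/(d+1)$ and $L\le3\sqrt d$. Doubling the $i$th side of $A$ gives a box $C_i\subseteq K_1$. The $d$ sets $A\triangle C_i$ are disjoint, and each has mass $p$. Any set of mass at most $ep$ therefore meets one of them in mass at most $ep/d\le9ep/L^2$. ∎

## S3. The Collar Audit

Let $s(x)$ be the mass of the candidates that the surrogate prefers to $x$. It is uniform on $[0,1]$ under $\mu$, and the champion has density $N(1-s(x))^{N-1}$ with respect to $\mu$. With $s=s(x)$, put
$$\hat A_s=\{y:s(y)<s\},\qquad C_x=\{f>f(x)\},\qquad N_s=\frac N{1-s},$$
$$h(x)=\mu(C_x\setminus\hat A_s),\qquad\zeta(x)=\mu(\hat A_s\setminus C_x).$$
Define
$$\gamma(x)=\begin{cases}N_s\zeta(x),&s<1/(4N),\\ \min\{1,N_s(h(x)+\zeta(x))\},&s\ge1/(4N),\end{cases}\qquad\Gamma=\mathbb E\,\gamma(\hat x).$$

**Lemma S5 (selection failure as set disagreement).** *We have $F_0\le13\Gamma$ and $\Gamma\le6\bar F$.*

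*Proof.* Given the champion, the other members of the pool are i.i.d. from $\mu$ conditioned to lie outside $\hat A_s$. Hence $F_0=\mathbb E[1-(1-h/(1-s))^{N-1}]$, where $h$ and $s$ are evaluated at $\hat x$. It follows that
$$\tfrac14\,\mathbb E\min\{1,N_sh\}\le F_0\le\mathbb E\min\{1,N_sh\}.\tag{S7}$$

*Step 1 (bounding $\Gamma$).* Let $x'$ be the surrogate's runner-up. Then
$$\mathbb E[N_s\zeta]=N^2\int(1-s)^{N-2}\zeta\,d\mu=\frac N{N-1}\,\mathrm P\big(f(\hat x)\le f(x')\big)\le2\bar F.$$
Together with (S7), this gives $\Gamma\le6\bar F$.

*Step 2 (bounding $F_0$).* Let $Z=\{s<1/(4N)\}$ and $Z'=\{1/(4N)\le s<1/(2N)\}$. Champions outside $Z$ contribute at most $\Gamma$ to the right side of (S7). Champions in $Z$ contribute at most $I=N\int_Z\min\{1,Nh\}\,d\mu$.

On $Z\cup Z'$ we have $N\zeta\le\gamma$, and the champion density is at least $N/2$. So $N\int_{Z\cup Z'}\gamma\,d\mu\le2\Gamma$.

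Take $x\in Z$ and $x'\in Z'$. Either $f(x)\le f(x')$ or $C_x\subseteq C_{x'}$. Therefore
$$\min\{1,Nh(x)\}\le\mathbf 1\{f(x)\le f(x')\}+\gamma(x')+N\mu\{y\in Z\cup Z':s(y)>s(x),\ f(y)>f(x)\}.$$
Integrating against $N\,d\mu(x)$ over $Z$ gives
$$I\le N\zeta(x')+\tfrac14\gamma(x')+N^2\int_{Z\cup Z'}\zeta\,d\mu\le\tfrac54\gamma(x')+2\Gamma.$$
The average of $\gamma$ over $Z'$ is at most $8\Gamma$, so $I\le12\Gamma$. ∎

**Proof of Theorem 2.** *Step 1 (one round).* Put $\Lambda=8\ln^2(8eN)/c_0$. A round proceeds as follows.

1. Draw a pool, take its champion $x$, and put $s=s(x)$.
2. If $s<1/(4N)$, set $A=A^+=\hat A_s$.
3. Otherwise let $A$ be a convex set minimizing $\Delta=\mu(A\triangle\hat A_s)$. With probability $\min\{1,8N_s\Delta\}$, raise an alarm and end the round. If the round continues, let $A^+$ be a collar of $A$.
4. Draw a Poisson process on $A^+$ with intensity $\Lambda N_s\mu$. Query its points and $x$. Raise an alarm if some point lies in $A\triangle C_x$.

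The query locations do not depend on $f$, and membership in $C_x$ is a comparison. A round survives item 3 only if $\Delta<s/2$, in which case $1/(8N)\le\mu(A)\le3s/2$. Since $\mathbb E[N_ss]=N/(N-1)\le2$, a round costs $O(\Lambda)$ in expectation.

*Step 2 (the alarm probability).* We claim that, given $x$, the alarm probability lies between $\gamma(x)/4$ and $3\Lambda\gamma(x)$. For $s<1/(4N)$ it equals $1-e^{-\Lambda\gamma(x)}$ with $\gamma(x)\le1$, so the claim holds.

For larger $s$, put $D=h(x)+\zeta(x)$. Since $C_x$ is convex, $\Delta\le D$. The triangle inequality then gives
$$\mu(A\triangle C_x)\le2D,\qquad\max\{\Delta,\mu(A\triangle C_x)\}\ge D/2.$$
If item 4 is reached, the number of its points in $A\triangle C_x$ is Poisson. By Theorem 1 its mean is at least $\min\{1,N_s\mu(A\triangle C_x)\}$, and it is at most $2\Lambda N_sD$. Combining items 3 and 4, the alarm probability lies between $(1-1/e)\min\{1,N_sD/2\}$ and $\min\{1,(8+2\Lambda)N_sD\}$. This proves the claim.

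*Step 3 (the test).* By Lemma S5, the unconditional alarm probability $\alpha$ satisfies
$$F_0/52\le\alpha\le18\Lambda\bar F.$$
Run $\lceil624\rho^{-1}\ln(1/\delta)\rceil$ independent rounds, and pass if the fraction of alarms is at most $\rho/104$. By Chernoff's bounds, the audit passes with probability at most $\delta$ when $\alpha\ge\rho/52$. It passes with probability at least $1-\delta$ when $\alpha\le\rho/208$. ∎

## S4. Lower Bounds

**Proof of Theorem 3.** *Construction.* Put
$$a=\tfrac14\ln^2(N/3)\ge2\ln3,\qquad d=\lceil a\rho^{-1}\ln(1/\delta)\rceil,\qquad r=a/d.$$
Let $\mu$ be uniform on $K_r$. By (S6), $\operatorname{vol}K_r\le N/3$. So there are $m_1<m_2<m_3\le1$ with $\mu([0,m_j]^d)=j/N$.

Choose a strictly decreasing $\psi:\mathbb R\to[0,B]$ with $\psi(m_1)-\psi(m_2)>\varepsilon$. For $S\subseteq\{1,\dots,d\}$, define the single-peaked function
$$f_S(x)=\psi\big(\max_i(x_i-r\mathbf 1\{i\in S\})\big).$$
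Let $\hat f=f_0=f_\varnothing$. Choose $\pi$ such that $\pi d$ is an integer and $300\rho\le\pi a\le600\rho$. Then $\pi a\le1$ and $\pi\le\frac12$.

*Step 1 (every $f_S$ with $|S|=\pi d$ is unsafe).* Let $Z_1$ consist of the points whose largest coordinate lies in $(m_2,m_3]$ and has index outside $S$. Its mass is $(1-\pi)/N$.

Next consider the points that have one coordinate indexed by $S$ in $(m_3,m_1+r]$, and all others at most $m_1$. They lie in $K_r$. Since $m_3-m_1\le(\ln3)/d\le r/2$, their mass is at least $\pi a/(2N)$. Let $Z_2$ be a subset of exactly that mass.

Suppose a pool has one point in $Z_1$, one in $Z_2$, and no others in $[0,m_3]^d\cup Z_2$. The first point is the champion and has value below $\psi(m_2)$. The second has value at least $\psi(m_1)$. Hence
$$F_\varepsilon\ge N(N-1)\cdot\frac1{2N}\cdot\frac{\pi a}{2N}\Big(1-\frac4N\Big)^{N-2}\ge\frac{\pi a}{300}\ge\rho.$$

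*Step 2 (a query tests only one coordinate).* We have $f_S(x)=f_0(x)$ unless the first maximizing coordinate of $x$ belongs to $S$. Let $Q$ be the expected cost on $f_0$. If $Q>d/16$, the theorem holds, so assume otherwise.

By Markov's inequality, the audit passes $f_0$ within $4Q$ queries with probability at least $\frac14$. A uniformly random $S$ of size $\pi d$ avoids the coordinates tested in such a run with probability at least $(1-4\pi/3)^{4Q}\ge e^{-16\pi Q}$. The same run then passes $f_S$. Soundness gives $\delta\ge\frac14e^{-16\pi Q}$, so
$$Q\ge\frac{a\ln(1/(4\delta))}{9600\,\rho}.\qquad∎$$

**Remark S6 (the assumption on candidates is needed).** Restrict $K_r$ to the points with at most one coordinate above $1$. This nonconvex set has volume $1+a$. The same proof then works with $a=N/3-1$ and gives $\Omega(N\rho^{-1}\ln(1/\delta))$.

**Proof of Theorem 4.** *Construction.* Let $n=NT$, $b=\sqrt{18\ln n}$ and $m=\lceil\ln^4n\rceil$. Let $M=\lceil m/\bar\Phi(b)\rceil$, where $\bar\Phi$ is the standard Gaussian tail. Take $\mu=\mathcal N(0,I/d)$, with $d$ a sufficiently large multiple of $\ln^5n$.

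Draw standard Gaussian vectors $v_1,\dots,v_M$ and reveal them to the algorithm. Put each index in a hidden set $S$ independently with probability $\pi$, where $(1-\pi)^m=9/N$. For large $N$ we have $\pi\le\frac12$. Define
$$f(x)=\psi\big(\max\{x_1,\ \max_{j\in S}\langle v_j,x\rangle\}\big).$$
Here $\psi:\mathbb R\to[0,B]$ is strictly decreasing and drops by more than $\varepsilon$ immediately after $b$. This $f$ is single-peaked and tie-free. Call $J(x)=\{j:\langle v_j,x\rangle>b\}$ the *list* of $x$.

*Step 1 (the lists are disjoint and nearly equal in size).* With probability $1-o(1)$, all $n$ candidates have norm $1\pm O(\sqrt{\ln n/d})$, and all their pairwise inner products are at most $0.1$. By the choice of $d$, each candidate then has $\bar\Phi(b/|x|)/\bar\Phi(b)=1\pm1/(4\ln n)$. Chernoff's bound shows that all lists have size $m(1\pm1/\ln n)$ with probability $1-o(1)$.

For two candidates, $|x+x'|^2\le9/4$. So a given index lies in both lists with probability at most $e^{-8b^2/9}$. Since $\bar\Phi(b)\ge e^{-2b^2/3}$ for large $n$, the expected number of overlaps is at most $2n^2me^{-2b^2/9}=o(1)$.

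Condition on pools and vectors with these properties. Call a candidate *good* if its list avoids $S$. These events are independent, with probabilities in $[9/(eN),\,9e/N]$. A good candidate beats every candidate that is not good by more than $\varepsilon$. Each pool contains one with probability at least $1-e^{-9/e}>0.96$. The algorithm's guarantee therefore forces at least $0.4T$ good outputs in expectation, averaged over such pools and vectors.

*Step 2 (a query examines one candidate on average).* Answer a query at $y$ by exposing the bits $\mathbf 1\{j\in S\}$ in decreasing order of $\langle v_j,y\rangle$, stopping at the first member of $S$. This determines $f(y)$ and exposes at most one new bit equal to $1$. Each new bit equals $1$ with conditional probability $\pi$. So if the expected number of queries is $Q$, the expected number of exposed bits is at most $Q/\pi$.

Call a candidate *examined* once $\lceil1/\pi\rceil$ bits of its list are exposed. The lists are disjoint, so at most $Q$ candidates are examined in expectation. At the moment a candidate becomes examined, its conditional probability of being good is at most
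$$(1-\pi)^{|J(x)|-\lceil1/\pi\rceil}\le72e/N.$$
The same bound holds at termination for an unexamined output. Hence $0.4T\le(72e/N)(Q+T)$, which gives $Q=\Omega(NT)$. Averaging over the construction yields a single $f$ with this cost. ∎

## S5. Concave Objectives and Noise

**Proof of Theorem 6.** Condition on the champion $x$, and put $s=s(x)$ and $v=\hat f(x)$. A failure requires either $f(x)<v-\varepsilon/2$ or another pool member in
$$H=\{\hat f\le v,\ f>v+\varepsilon/2\}.$$
The indicator of the first event is at most $2\min\{1,|f(x)-\hat f(x)|/\varepsilon\}$. The second event has probability at most $\min\{1,N_s\mu(H)\}$.

*Step 1 (pass to hypographs).* Put $\beta=2L_N/\varepsilon$. Let $\nu$ be the law of $(Y,\,v+\varepsilon/2-E)$, where $Y\sim\mu$ and $E$ is an independent exponential variable of rate $\beta$. This measure is log-concave. The sets $A=\{(y,t):t\le\hat f(y)\}$ and $C=\{(y,t):t\le f(y)\}$ are convex, and
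$$\frac s{eN}\le\nu(A)\le s+\frac1N,\qquad\nu(C\setminus A)\ge\frac{\mu(H)}2.$$

*Step 2 (two collars).* We need a set $A^+\supseteq A$ with $\nu(A^+)\le e\nu(A)$ and
$$\nu\big((A\triangle C)\cap A^+\big)\ge k\min\{\nu(C\setminus A),\nu(A)\}.\tag{S8}$$
Theorem 1 supplies one with $k=c_0/\ln^2(e^2N/s)$.

There is also an explicit choice. Let $A_r=\{t\le\hat f(y)+r\}$, so that $\nu(A_r)\le e^{\beta r}\nu(A)$. The function $g(r)=\nu(C\cap A_r)$ is log-concave, and $g(B)=\nu(C)$. Hence
$$g(1/\beta)-g(0)\ge\frac{\ln2}{\beta B}\min\{\nu(C\setminus A),g(0)\}.$$
Adding $\nu(A\setminus C)=\nu(A)-g(0)$ proves (S8) for $A^+=A_{1/\beta}$, with $k=(\ln2)/(\beta B)$.

*Step 3 (return to prediction errors).* Either collar may be taken closed and convex. It contains a downward vertical ray, so it is closed under downward translation. Under $\nu(\cdot\mid A^+)$, the conditional density of $t$ given $y$ is therefore at most $\beta$. A point of $A\triangle C$ has $t$ between $f(y)$ and $\hat f(y)$. Steps 1 and 2 now give
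$$\min\{1,N_s\mu(H)\}\le\frac{2e}k\,N_s\Big(s+\frac1N\Big)\,\mathbb E_{\nu(\cdot\mid A^+)}\min\{1,\beta|f(y)-\hat f(y)|\}.$$

The rank $s$ has density $N(1-s)^{N-1}$. So the prefactor has mean $O(L_N^2)$ for the first collar and $O(BL_N/\varepsilon)$ for the second. Use the better collar. Mix its $y$-marginals with these weights, add the law of the champion, and normalize. The result is a measure $\mu^*$ satisfying (2).

*Step 4 (noise).* Draw $n=O(\rho^{-1}L_N^2\ln(2/\delta))$ points from $\mu^*$. Average $O(1+\sigma^2L_N^6(\varepsilon\rho)^{-2}\ln(2n/\delta))$ evaluations at each. With probability $1-\delta/2$, all $n$ values are then known to within a sufficiently small multiple of $\varepsilon\rho/L_N^3$. Pass if the empirical version of the expectation in (2) is below a small multiple of $\rho/L_N^2$. Chernoff's bounds give both guarantees. ∎

## S6. Relation to Prior Work

### S6.1 Known Ideas Used Here

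The deployment model, the license and the champion–challenger comparison come from Ma and Zhao [1]. Theorem 3 adapts their argument with disjoint hidden regions. Prescribing facet weights by maximizing volume against a linear penalty is the classical variational method for Minkowski's problem [3, Section 8.2]. The random polytopes of Theorem 4 are in the style of Nazarov [5], whose construction Klivans, O'Donnell and Servedio used for learning lower bounds [6]. That verification can need less data than learning is the theme of Goldwasser et al. [7].

### S6.2 Adjacent Results

- *Localized disagreement.* Balcan and Long [8] show that nearby halfspaces disagree mostly within a band under isotropic log-concave measures. Theorem 1 treats all convex sets, and it measures error relative to the set's own mass.
- *Convex sunflowers and Helly theorems.* Jeffs [9] proves a rigidity theorem for sunflowers of $d+1$ open convex sets, and the word "petal" is borrowed from that setting. Naszódi [10] controls the volume of an intersection by $2d$ of its members. The bounds in both depend on the dimension, whereas Lemma S4 depends only on the mass.
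- *Relative-error testing.* The testers of [11–13] decide whether an unknown set belongs to a class, using samples from that set. Here convexity is assumed, the question is agreement with a given model, and no such samples are supplied.
- *Best-of-$N$ audits.* Fitas [14] and Sarkar and Baichoo [15] audit the quality of the selected output across widths. A regret license must also control the discarded candidates.

### S6.3 The Claimed Contributions

To our knowledge, the collar inequality is new. So are the matching $\log^2N$ bounds on the license and the resulting exponential separation from selection without a surrogate.

## S7. Limitations and Open Problems

Single-peakedness is assumed and is not tested by the audit. The guarantees average over random pools. The results concern oracle calls: the constants are large, and the general collar is not constructed efficiently. The structured-class question of [1] is answered here for a shape constraint, and its linear and kernel versions are not treated.

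Three questions remain open.

1. Can a collar be sampled in polynomial time?
2. Can Theorem 2(b) be extended to $\bar F\le\rho/2$ at polylogarithmic cost?
3. What is the optimal cost under noise? We do not claim that Theorem 6 is sharp.
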